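\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title[The endpoint of the glass transition]{On the Endpoint of the Glass Transition in the Randomly Pinned Ising Pure $p$-Spin Glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $p\ge3$, the Ising pure $p$-spin glass in zero field leaves its replica symmetric phase at an inverse temperature $\beta_1^p$, where an atom of the Parisi measure appears at a positive distance from the origin. We ask how the overlap behaves when this gap is closed. To close it, we pin each spin of an equilibrium configuration with probability $c\in(0,1)$ and resample the others. For every $p\ge3$, the transition continues into the region $\beta<\beta_1^p$ along a single curve, which ends at an explicit point. Our main result is that at this endpoint the overlap fluctuates on the scale $N^{-1/6}$, and its limit law is that of the cube root of a centered Gaussian variable. We also find the limit law in a two-parameter window around the endpoint, and show that thermal fluctuations vanish on this scale. This is the critical behavior of the random field Curie--Weiss model, in agreement with a one-loop replica prediction of Franz, Parisi and Ricci-Tersenghi.
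\end{abstract}

\maketitle

\section{Introduction and main results}

The Ising pure $p$-spin glass with $p\ge 3$ is a standard mean field model of a discontinuous glass transition. Its phase diagram was predicted by Gardner \cite{Gardner} and established by Zhou \cite{Zhou1,Zhou2}. We refer to \cite{Talagrand} for general background.

A discontinuous transition can often be followed in a second parameter until the discontinuity disappears, as in the passage from liquid to gas. In this paper we follow the first transition of the $p$-spin glass in this way, and we determine the law of the overlap at the point where the transition ends.

Let us define the model. Fix an integer $p\ge3$ and let $\Sigma_N=\{-1,+1\}^N$. For $\beta>0$ and independent standard Gaussian couplings $g=(g_{i_1,\dots,i_p})$, put
\[
H_N(\sigma)=\frac{\beta}{N^{(p-1)/2}}\sum_{1\le i_1,\dots,i_p\le N}g_{i_1,\dots,i_p}\sigma_{i_1}\cdots\sigma_{i_p},
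\qquad G_N(\sigma)=\frac{e^{H_N(\sigma)}}{Z_N},
\]
where $Z_N$ makes $G_N$ a probability measure on $\Sigma_N$. Then $\E H_N(\sigma^1)H_N(\sigma^2)=N\xi(R_{1,2})$, where $\xi(u)=\beta^2u^p$ and $R_{\ell,\ell'}=N^{-1}\sum_i\sigma_i^\ell\sigma_i^{\ell'}$ is the overlap.

Throughout, $z$ is a standard Gaussian variable. For $s\ge0$ let
\[
\Gamma(s)=e^{-s/2}\,\E\big[\cosh(\sqrt s z)\tanh^2(\sqrt s z)\big],\qquad
\hat\Gamma(s)=e^{-s/2}\,\E\big[\cosh(\sqrt s z)\tanh^4(\sqrt s z)\big],
\]
and for $c\in[0,1)$ and $u\in[0,1]$ let
\begin{equation}\label{CD}
D_{\beta,c}(u)=c+(1-c)\Gamma(\xi'(u))-u,\qquad C_{\beta,c}(u)=\frac12\int_0^u\xi''(r)D_{\beta,c}(r)\,dr.
\end{equation}
For $c=0$ these are the functions $D_\beta$ and $C_\beta$ of \cite{Zhou1}. It is shown there that for some $\beta_1^p>0$,
\begin{equation}\label{zhou}
\text{the Parisi measure is }\delta_0\iff\max_{[0,1]}C_{\beta,0}=0\iff\beta\le\beta_1^p,
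\end{equation}
and that $C_{\beta_1^p,0}$ has exactly two maximizers, $0$ and $q_1^p\in(0,1)$. The second atom of the Parisi measure is born at $q_1^p$. Our question is whether these two maximizers can be brought together, and what the overlap looks like when they meet.

The parameter $c$ corresponds to \emph{random pinning}. Sample $\sigma^0$ from $G_N$. Independently, let $S\subset\{1,\dots,N\}$ contain each site with probability $c$, independently over the sites. Given $(g,\sigma^0,S)$, sample $\sigma^1,\sigma^2,\dots$ independently from
\[
G_N(\,\cdot\mid\sigma_i=\sigma^0_i\text{ for all }i\in S).
\]
Each $\sigma^\ell$ is still distributed according to $G_N$, so pinning probes the original Gibbs measure without changing it. Our theorems refer to the joint law of all these objects.

Cammarota and Biroli \cite{CB} predicted that pinning produces a line of glass transitions with a critical endpoint. For the Ising $p$-spin model this diagram was computed numerically in \cite{GDKZ}. Franz, Parisi and Ricci-Tersenghi \cite{FPR} argued from a one-loop replica computation that such endpoints belong to the universality class of the random field Ising model. Franz and Parisi \cite{FP} extended the argument to all orders of perturbation theory for related critical points. They left the present case aside, because here the replicon eigenvalue vanishes as well.

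On the rigorous side, limiting free energies of the associated planted models can be computed by the methods of \cite{LMLKZ,BM,Mourrat}. The cavity method gives Gaussian overlap fluctuations of order $N^{-1/2}$ in strictly stable regimes \cite[Chapter 1]{Talagrand}. Recently, Du and Huang \cite{DH} found the overlap law of the critical Sherrington--Kirkpatrick (SK) model in zero field, on the scale $N^{-1/3}$, by comparison with the spherical model. We know of no earlier limit theorem for the overlap at the endpoint of a discontinuous glass transition.

Our first result locates the endpoint. The constants $\beta_*,c_*,q_*$, and the constants $\lambda,\omega>0$ used afterwards, depend only on $p$. They are given explicitly in \eqref{star} and \eqref{lamom}.

\begin{theorem}\label{thm1}
Let $p\ge3$. Then $\beta_*<\beta_1^p$, and there is a smooth decreasing bijection $\beta_1:(0,c_*)\to(\beta_*,\beta_1^p)$ with the following properties.
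\begin{enumerate}
\item Suppose that $0<\beta<\beta_1^p$, $0<c<1$, and $(\beta,c)$ is not on the curve $\beta=\beta_1(c)$. Then $C_{\beta,c}$ has a unique maximizer $q(\beta,c)$, which is continuous off the curve, and $R_{0,1}\to q(\beta,c)$ in probability.
\item For $0<c<c_*$, the function $q(\cdot,c)$ jumps upwards at $\beta_1(c)$. Its left and right limits there tend to $0$ and $q_1^p$ as $c\downarrow0$. Both tend to $q_*$ as $c\uparrow c_*$.
\end{enumerate}
\end{theorem}

Our main result describes the overlap at and near $(\beta_*,c_*)$.

\begin{theorem}\label{thm2}
Let $p\ge3$ and $t,h\in\R$, and let $\beta$ and $c$ depend on $N$ through
\begin{equation}\label{window}
\frac{1-c}{1-c_*}=1+\frac{q_*t}{N^{1/3}},\qquad
\frac{\beta^2}{\beta_*^2}=1+(p-1)\Big(\frac{(1-q_*)t}{N^{1/3}}+\frac{h}{q_*N^{1/2}}\Big).
\end{equation}
For every $n\ge1$, the array $\big(N^{1/6}(R_{\ell,\ell'}-q_*)\big)_{0\le\ell<\ell'\le n}$ converges in distribution to the array whose entries all equal
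\begin{equation}\label{limit}
X_{t,h}=\argmax_{x\in\R}\Big\{(h+\omega z)x+\frac t2x^2-\frac\lambda4x^4\Big\}.
\end{equation}
In particular, at $(\beta,c)=(\beta_*,c_*)$,
\[
N^{1/6}(R_{0,1}-q_*)\ \Longrightarrow\ (\omega z/\lambda)^{1/3}.
\]
\end{theorem}

At the endpoint, the limiting density is proportional to $x^2\exp(-\lambda^2x^6/(2\omega^2))$. It has two peaks and vanishes at the origin. Since all entries of the limiting array agree, the fluctuation is determined by $(g,\sigma^0,S)$, and the resampling does not contribute to it. The same exponent and the same law govern the magnetization of the critical random field Curie--Weiss model \cite{AP}. In that model the Gaussian variable comes from an explicit sum of independent terms. Here no such representation is available, and we identify the Gaussian law indirectly.

Both theorems also hold for the spiked tensor model with Rademacher prior in which a fraction $c$ of the signal is revealed. This is the model in which we prove them.

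Section \ref{sec2} gives the constants and explains the ideas of the proof. Section \ref{sec3} introduces the planted model and derives an equation for the law of the overlap. Theorem \ref{thm1} is proved in Section \ref{sec41} and Theorem \ref{thm2} in Section \ref{sec42}.

\section{The line of transitions and its endpoint}\label{sec2}

From now on $b=\beta^2$, and we write $C,D$ for the functions in \eqref{CD}. For $u\in[-1,1]$ set
\[
\Psi(u)=c+(1-c)\Gamma(\xi'(|u|)),\qquad\hat\Psi(u)=c+(1-c)\hat\Gamma(\xi'(|u|)).
\]
These functions are $C^2$ because $p\ge3$. We extend $D$ to $[-1,1]$ by $D(u)=\Psi(u)-u$. For $c\in(0,1)$ we have $D\ge c$ on $[-1,0]$ and $D(1)<0$. Thus all zeros of $D$ lie in $(0,1)$, and every maximizer of $C$ is one of them.

\subsection{Characterization of the endpoint}
Since $1-\Gamma(s)=e^{-s/2}\E\cosh^{-1}(\sqrt sz)$, Gaussian integration by parts gives
\begin{equation}\label{Gprime}
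\Gamma'(s)=e^{-s/2}\,\E\cosh^{-3}(\sqrt sz)=1-2\Gamma(s)+\hat\Gamma(s).
\end{equation}
The next lemma takes the place of the convexity lemma of \cite{Zhou1}, and it handles all values of $c$ at once.

\begin{lemma}\label{lemL}
The function $L(s)=-s\Gamma''(s)/\Gamma'(s)$ satisfies $L(0)=0$ and $L'\ge1/2$ on $(0,\infty)$.
\end{lemma}

Hence there is a unique $s_*>0$ with $L(s_*)=(p-2)/(p-1)$. The function
\[
J(s)=1-\Gamma(s)+(p-1)s\Gamma'(s)
\]
satisfies $J(0)=1$, $J(\infty)=0$ and $J'=\Gamma'\cdot(p-2-(p-1)L)$. So it increases strictly up to $s_*$ and decreases strictly afterwards. We define
\begin{equation}\label{star}
c_*=1-\frac1{J(s_*)},\qquad q_*=c_*+(1-c_*)\Gamma(s_*),\qquad b_*=\beta_*^2=\frac{s_*}{p\,q_*^{p-1}},
\end{equation}
so that $c_*,q_*\in(0,1)$, and
\begin{equation}\label{lamom}
\lambda=\frac{(p-1)^2s_*L'(s_*)}{6q_*^2},\qquad
\omega^2=q_*(1-q_*)+3(1-c_*)\big(\Gamma(s_*)-\hat\Gamma(s_*)\big).
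\end{equation}

Let $\eta(s)=\frac12\int_0^s(1-\Gamma(r))\,dr$. This function is strictly increasing and concave. From \eqref{CD},
\begin{equation}\label{dC}
\partial_bC(u)=\tfrac12u^p+\tfrac p2u^{p-1}D(u),\qquad\partial_cC(u)=\eta(\xi'(u)).
\end{equation}
The critical points of $C$ are described by the following proposition. Its proof and that of Lemma \ref{lemL} are at the end of Section \ref{sec41}.

\begin{proposition}\label{scalar}
Let $b>0$ and $0<c<1$.
\begin{enumerate}
\item If $c\ge c_*$, then $D$ has exactly one zero. At $(b_*,c_*)$ this zero is $q_*$, and $D'(q_*)=D''(q_*)=0$, $D'''(q_*)=-6\lambda$.
\item There are continuous functions $0<b_-<b_1<b_+$ on $(0,c_*)$, all tending to $b_*$ as $c\uparrow c_*$, such that for $c<c_*$ the following holds. The function $D$ has one zero if $b\notin[b_-(c),b_+(c)]$, and three simple zeros $u_1<u_2<u_3$ if $b\in(b_-(c),b_+(c))$. The function $C$ is maximized exactly at the smallest zero if $b<b_1(c)$, at the largest zero if $b>b_1(c)$, and at both if $b=b_1(c)$.
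\item The function $b_1$ is smooth, and along the curve $b=b_1(c)$,
\begin{equation}\label{clapeyron}
b_1'(c)=-2\,\frac{\eta(\xi'(u_3))-\eta(\xi'(u_1))}{u_3^p-u_1^p}<0.
\end{equation}
The triple $(b_1,u_1,u_3)$ tends to $((\beta_1^p)^2,0,q_1^p)$ as $c\downarrow0$ and to $(b_*,q_*,q_*)$ as $c\uparrow c_*$.
\end{enumerate}
\end{proposition}

\subsection{Proof ideas}
The usual cavity method expands around a deterministic overlap $q$ and then divides by $D'(q)$. At the endpoint, $D'(q_*)=0$. We expand instead around the \emph{random} mean overlap of the cavity system. The errors then involve only thermal fluctuations, and these are small on average over $b$ regardless of stability.

Let $f$ be a test function of $R=R_{1,2}$. The expansion expresses $\E[D(R)f(R)]$ through two correlations between $f(R)$ and other overlaps. One of the two can be eliminated. We cannot compute the other, but it also equals $\partial_b\E f(R)$ up to a known factor and a small error. This gives a closed equation. In the window \eqref{window}, with $t$ fixed, a limit law $\pi_h$ of $N^{1/6}(R-q_*)$ satisfies
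\[
\partial_h\pi_h(dx)=\omega^{-2}(\lambda x^3-tx-h)\,\pi_h(dx).
\]
The solution has total mass one for all $h$ only if $\lambda x^3-tx$ is Gaussian under $\pi_h$. For $t\le0$ this identifies $\pi_h$. For $t>0$ the cubic is not injective, and we select the correct root by comparing the two mixed derivatives of the free energy.

The interpolation in the cavity step is that of Talagrand \cite{Talagrand}, adapted to planted models in \cite{EKJ}. Bounding thermal fluctuations by a derivative in the signal strength is standard in Bayesian inference; see \cite{BM}. The selection of the root is in the spirit of the Maxwell construction of \cite{MMU} and the Hamilton--Jacobi approach of \cite{Mourrat}.

\begin{remark}[The case $p=2$]
In the SK model, $J'=-\Gamma'L<0$ on $(0,\infty)$. The maximum of $J$ is then at $s=0$, and \eqref{star} gives $c_*=q_*=0$. The curve of Theorem \ref{thm1} therefore has no counterpart in that model.
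\end{remark}

\section{An equation for the law of the overlap}\label{sec3}

In this section $(b,c)$ ranges over a compact subset of $(0,\infty)\times(0,1)$. The letter $K$ and the symbol $O(\cdot)$ refer to constants that depend only on this set, on $p$, and on the number of replicas involved.

\subsection{The planted model}
Let $U(\sigma)=N^{-(p-1)/2}\sigma^{\otimes p}$, so that $U(\sigma^1)\cdot U(\sigma^2)=NR_{1,2}^p$. In the planted model, $\sigma^0$ is uniform on $\Sigma_N$ and independent of $(g,S)$, and the couplings are
\[
y=g+\beta U(\sigma^0).
\]
The pinned Gibbs measure with couplings $y$ is the conditional law of $\sigma^0$ given $(y,S,\sigma^0_S)$. We write $\langle\cdot\rangle$ for the average over independent samples $\sigma^1,\sigma^2,\dots$ from it, and $\nu=\E\langle\cdot\rangle$. Under $\nu$, the sequence $\sigma^0,\sigma^1,\dots$ is exchangeable.

By Bayes' rule, the planted law of $(y,S,\sigma^0,\sigma^1,\dots)$ has density $Z_N/\E Z_N$ with respect to the law of $(g,S,\sigma^0,\sigma^1,\dots)$ in Section 1. Chen \cite[Theorem 1(i)]{Chen} proved that
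\begin{equation}\label{chen}
\lim_{N\to\infty}\E\,|Z_N/\E Z_N-1|=0\qquad\text{for }\beta<\beta_1^p.
\end{equation}
His result is stated as convergence to zero of the total variation distance between the spiked and unspiked tensors. His threshold is the largest inverse temperature at which the limiting free energy equals the annealed one, which is $\beta_1^p$ in our normalization by \eqref{zhou}. Replacing $\beta g$ by a Brownian motion at time $b$ makes $Z_N/\E Z_N$ a martingale. So \eqref{chen} holds uniformly for $\beta\le\beta'$, for any $\beta'<\beta_1^p$. Since $\beta_*<\beta_1^p$ by Proposition \ref{scalar}, \emph{it suffices to prove both theorems in the planted model}. We work there from now on.

We will use one differentiation formula repeatedly. Let $\gamma$ be a probability measure on a finite set. Let $Y_\tau$ be a centered Gaussian process on this set whose covariance $k_\tau$ is affine in $\tau$, and put $\Delta_{\ell,\ell'}=\partial_\tau k_\tau(\sigma^\ell,\sigma^{\ell'})$. Define
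\[
Z_\tau=\int e^{Y_\tau(\sigma)-k_\tau(\sigma,\sigma)/2}\,d\gamma(\sigma),\qquad\nu^\tau(F)=\E\big[Z_\tau\langle F\rangle_\tau\big],
\]
where $\langle\cdot\rangle_\tau$ is the associated Gibbs average. If $F$ depends on $n$ replicas, then $Z_\tau\langle F\rangle_\tau$ is an $n$-fold integral divided by $Z_\tau^{n-1}$. Gaussian integration by parts gives
\begin{equation}\label{diff}
\frac{d}{d\tau}\nu^\tau(F)=\nu^\tau(F\,\cL_n\Delta),\qquad\frac{d}{d\tau}\E[Z_\tau\log Z_\tau]=\frac12\nu^\tau(\Delta_{1,2}),
\end{equation}
where
\[
\cL_n\Delta=\sum_{1\le\ell<\ell'\le n}\Delta_{\ell,\ell'}-(n-1)\sum_{\ell=1}^n\Delta_{\ell,n+1}+\binom n2\Delta_{n+1,n+2}.
\]
Note that the coefficients in $\cL_n$ add up to zero.

Given $(S,\sigma^0_S)$, the planted model has this form. Here $\gamma$ is uniform on $\{\sigma_S=\sigma_S^0\}$, $\tau=b$, the covariance is $NbR_{1,2}^p$, and $Z_b$ is the density of $y$ with respect to the standard Gaussian measure. Let $P_N(b,c)=N^{-1}\E[Z_b\log Z_b]$ be the corresponding relative entropy per spin, averaged over the pins. Then
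\begin{equation}\label{db}
\partial_b\nu(F)=N\nu(F\,\cL_nR^p),\qquad\partial_bP_N=\tfrac12\nu(R_{1,2}^p).
\end{equation}
In particular, for every integer $j\ge1$,
\begin{equation}\label{mono}
\partial_b\nu(R_{1,2}^j)=N\nu\big(R_{1,2}^j(R_{1,2}^p-2R_{1,3}^p+R_{3,4}^p)\big)\ge0,
\end{equation}
because expanding the powers gives a sum of squared Gibbs covariances.

\subsection{Thermal fluctuations}
All our errors will be expressed through
\[
v=v_N(b,c)=\nu\big((R_{1,2}-R_{3,4})^2\big)+\frac1N.
\]
Any two overlaps of distinct replicas differ by at most $2\sqrt v$ in $L^2(\nu)$, as one sees by comparing both with the overlap of two new replicas.

\begin{lemma}\label{thermal}
We have $Nv\le K\big(1+\partial_b\nu(R_{1,2}^p)\big)$.
\end{lemma}

\begin{proof}
Write $V_{\ell,\ell'}=R_{\ell,\ell'}^p$ and
\[
\alpha_1=\nu\big(V_{1,2}(V_{1,3}-V_{3,4})\big),\qquad
\alpha_2=\nu\big(V_{1,2}(V_{1,2}-2V_{1,3}+V_{3,4})\big)=N^{-1}\partial_b\nu(R_{1,2}^p).
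\]
By exchangeability, $\nu((V_{0,1}-V_{1,2})^2)=2(\alpha_1+\alpha_2)$ and $\nu((V_{1,2}-V_{3,4})^2)=4\alpha_1+2\alpha_2$. The variable $z_0=N^{-1/2}g\cdot U(\sigma^0)$ is standard Gaussian. Integration by parts in $g$ gives
\[
\nu\big(z_0(V_{0,1}-V_{1,2})\big)=\sqrt{Nb}\;\nu\big((V_{0,1}-V_{1,2})(V_{0,1}+V_{0,2}-2V_{0,3})\big)=\sqrt{Nb}\,(\alpha_2-\alpha_1).
\]
By the Cauchy--Schwarz inequality, $Nb(\alpha_1-\alpha_2)^2\le2(\alpha_1+\alpha_2)$. Hence $\alpha_1\le3\alpha_2+2/(Nb)$ and
\[
\nu\big((V_{1,2}-V_{3,4})^2\big)\le14\alpha_2+\frac{8}{Nb}.
\]
The map $u\mapsto u^p$ has a Lipschitz inverse on $[c/4,1]$. So it remains to show that $\nu(R_{0,1}\le c/4)\le Ke^{-N/K}$.

Condition on $\sigma^0$ and $S$. We may assume $|S|\ge cN/2$, since this fails with exponentially small probability. For a subset $T$ of $\{\sigma_S=\sigma_S^0\}$, its unnormalized Gibbs weight is
\[
Z(T)=\sum_{\sigma\in T}\exp\big(\beta g\cdot U(\sigma)+N\xi(\sigma\cdot\sigma^0/N)\big).
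\]
Let $T$ consist of the configurations whose overlap with $\sigma^0$ is at most $c/4$, and assume that it is not empty. Let $\iota$ flip all spins outside $S$. This map is an isometry, so it preserves the law of the process $g\cdot U(\sigma)$. It turns an overlap $r\le c/4$ with $\sigma^0$ into $2|S|/N-r\ge|r|+c/2$, and thus increases $\xi$ by at least $\xi(c/2)$. Therefore $\E\log(Z(T)/Z(\iota T))\le-N\xi(c/2)$. This logarithm is a $2\sqrt{Nb}$-Lipschitz function of $g$, and $\langle1_T\rangle\le Z(T)/Z(\iota T)$. Gaussian concentration completes the proof.
\end{proof}

\subsection{The cavity equations}
For a Lipschitz function $f$ on $[-1,1]$, define
\[
A(f)=\nu\big(f(R_{1,2})(R_{1,2}-2R_{1,3}+R_{3,4})\big),\qquad B(f)=\nu\big(f(R_{1,2})(R_{1,3}-R_{3,4})\big).
\]
We write $\approx$ for equality up to an error of at most $K(v\|f\|_\infty+N^{-1}\Lip f)$. We also need three Lipschitz functions of $u\in[-1,1]$:
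\[
\Lambda=\xi''(|u|)(1-2\Psi+\hat\Psi),\qquad\Theta=\xi''(|u|)(\Psi-\hat\Psi),\qquad\Xi=\xi''(|u|)\Psi(1-\Psi).
\]
By \eqref{Gprime}, $\Lambda=\Psi'$ on $[0,1]$.

\begin{proposition}\label{cavity}
For every Lipschitz function $f$,
\begin{align}
B\big((1-\Lambda+\Theta)f\big)&\approx A(\Theta f),\label{cav1}\\
-\nu\big((Df)(R_{1,2})\big)&\approx A\big((\Xi+\Theta)f\big)+2B(\Theta f).\label{cav2}
\end{align}
Moreover,
\begin{equation}\label{cav3}
\nu\big(D(R_{1,2})^2\big)\le Kv,\qquad\partial_cP_N=\nu\big(\eta(\xi'(|R_{1,2}|))\big)+O(v).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the expansion.} Write $\sigma^\ell=(\rho^\ell,\varepsilon_\ell)$ with $\varepsilon_\ell=\sigma_N^\ell$, and let $r_{\ell,\ell'}=\rho^\ell\cdot\rho^{\ell'}/N$. Let $\cF$ be generated by the pins at the first $N-1$ sites and by the entries of $y$ in which the index $N$ occurs an even number of times. These data do not involve $\varepsilon_0$. Let $\mu$ be the conditional law of $\rho^0$ given $\cF$. We use the same letter for its powers, and set
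\[
Q=\mu(r_{1,2})=|\mu(\rho)|^2/N\in[0,1].
\]

Condition on $\cF$ and on the pin at site $N$. The law of $\sigma^0$ is then $\mu\otimes\gamma_N$. Here $\gamma_N$ is independent of $\cF$; it is uniform with probability $1-c$, and equals $\delta_1$ or $\delta_{-1}$ with probability $c/2$ each. Observing the remaining entries of $y$ puts us in the setting of \eqref{diff}, with $\gamma=\mu\otimes\gamma_N$ and covariance $\varepsilon_1\varepsilon_2k(r_{1,2})$, where
\[
k(r)=\tfrac N2\big(\xi(r+\tfrac1N)-\xi(r-\tfrac1N)\big)=\xi'(r)+O(N^{-2}).
\]
For $\tau\in[0,1]$, let $\nu^\tau$ correspond to the covariance $\varepsilon_1\varepsilon_2\big(\tau k(r_{1,2})+(1-\tau)\xi'(Q)\big)$, averaged over $\cF$ and $\gamma_N$. Test functions may depend on $\cF$. We have $\nu^1=\nu$ and
\[
\Delta_{1,2}=\xi''(Q)\,\varepsilon_1\varepsilon_2(r_{1,2}-Q)+O\big((r_{1,2}-Q)^2+N^{-2}\big).
\]
Under $\nu^0$ and given $\cF$, the $\rho^\ell$ are independent with law $\mu$, and they are independent of the $\varepsilon_\ell$. Products of two and of four distinct $\varepsilon_\ell$ have conditional means $\Psi(Q)$ and $\hat\Psi(Q)$.

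Since $\Delta$ is bounded, \eqref{diff} and Gronwall's lemma give $\nu^\tau(F)\le K\nu^{\tau'}(F)$ for $F\ge0$ and all $\tau,\tau'$. Consequently,
\begin{equation}\label{rQ}
\nu^\tau\big((r_{1,2}-Q)^2\big)\le K\nu^0\big((r_{1,2}-Q)^2\big)=\tfrac K2\nu^0\big((r_{1,2}-r_{3,4})^2\big)=O(v).
\end{equation}
Applying \eqref{diff} twice shows that the second derivative of $\nu^\tau(F)$ is $O(v\|F\|_\infty)$. With $\tilde\Delta_{\ell,\ell'}=\xi''(Q)\varepsilon_\ell\varepsilon_{\ell'}(r_{\ell,\ell'}-Q)$, we obtain
\begin{equation}\label{E1}
\nu(F)=\nu^0(F)+\nu^0(F\,\cL_n\tilde\Delta)+O(v\|F\|_\infty).
\end{equation}
A single application of \eqref{diff} gives, for $\ell\ne\ell'$,
\begin{equation}\label{E2}
\nu\big(F(r_{\ell,\ell'}-Q)\big)=\nu^0\big(F(r_{\ell,\ell'}-Q)\big)+O(v\|F\|_\infty).
\end{equation}

\emph{Step 2: proof of \eqref{cav1} and \eqref{cav2}.} Put
\[
\mathsf A=\mu\big(f(r_{1,2})(r_{1,2}-2r_{1,3}+r_{3,4})\big),\qquad\mathsf B=\mu\big(f(r_{1,2})(r_{1,3}-r_{3,4})\big).
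\]
Then $\mu(f(r_{1,2})(r_{\ell,\ell'}-Q))$ equals $\mathsf A+2\mathsf B$, $\mathsf B$ or $0$, according as $\{\ell,\ell'\}$ shares two, one or no elements with $\{1,2\}$. For $\varphi\in\{\Lambda,\Theta,\Xi\}$ we have
\begin{equation}\label{E3}
\E[\varphi(Q)\mathsf A]\approx A(\varphi f),\qquad\E[\varphi(Q)\mathsf B]\approx B(\varphi f).
\end{equation}
Indeed, we pass from $\nu^0$ to $\nu$ by \eqref{E2}, replace $\varphi(Q)$ by $\varphi(r_{1,2})$ using \eqref{rQ}, and then replace $r$ by $R$. In the rest of this step, $\xi'',\Psi,\hat\Psi,\Lambda,\Theta,\Xi$ are evaluated at $Q$ when they appear under $\E$.

By symmetry between the sites,
\[
B(f)=\nu\big(f(R_{1,2})(\varepsilon_1\varepsilon_3-\varepsilon_3\varepsilon_4)\big)\approx\nu\big(f(r_{1,2})(\varepsilon_1\varepsilon_3-\varepsilon_3\varepsilon_4)\big).
\]
Apply \eqref{E1} with $n=4$. The term of order zero vanishes. The pairs $\{\ell,\ell'\}$ that contribute to the next term are listed below. The last row is the conditional mean of $(\varepsilon_1\varepsilon_3-\varepsilon_3\varepsilon_4)\varepsilon_\ell\varepsilon_{\ell'}$.
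\[
\begin{array}{c|ccccccc}
\text{pair}&12&13&14&23&24&15&25\\\hline
\text{coefficient in }\cL_4&1&1&1&1&1&-3&-3\\
\text{mean}&\Psi-\hat\Psi&1-\Psi&0&0&\hat\Psi-\Psi&\Psi-\hat\Psi&0
\end{array}
\]
Thus
\[
B(f)\approx\E\,\xi''\big[(\Psi-\hat\Psi)(\mathsf A+2\mathsf B)+(1-5\Psi+4\hat\Psi)\mathsf B\big]=\E\big[\Theta\mathsf A+(\Lambda-\Theta)\mathsf B\big],
\]
and \eqref{cav1} follows from \eqref{E3}.

Next, symmetry between the sites and Taylor's formula for $\Psi$ at $Q$ give
\[
-\nu\big((Df)(R_{1,2})\big)\approx\nu\big(f(r_{1,2})(\varepsilon_1\varepsilon_2-\Psi(Q))\big)-\nu\big(f(r_{1,2})\Lambda(Q)(r_{1,2}-Q)\big).
\]
We apply \eqref{E1} with $n=2$ to the first term and \eqref{E2} to the second. The right side becomes
\[
\E\Big[\xi''(1-\Psi^2)(\mathsf A+2\mathsf B)-2\xi''(\Psi-\Psi^2)\mathsf B-\Lambda(\mathsf A+2\mathsf B)\Big]=\E\big[(\Xi+\Theta)\mathsf A+2\Theta\mathsf B\big].
\]
This proves \eqref{cav2}.

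\emph{Step 3: proof of \eqref{cav3}.} In $A(f)$ and $B(f)$ we may replace $f(R_{1,2})$ by $f(R_{1,2})-f(R_{5,6})$. Hence both are $O(v\Lip f)$. Taking $f=D$ in \eqref{cav2} gives the first bound.

By symmetry, $\partial_cP_N$ is the expected change in the relative entropy of $y$ caused by pinning site $N$. By the chain rule for relative entropy, the entries of $y$ in $\cF$ do not contribute to this change. Hence $\partial_cP_N$ is the value at $\tau=1$ of
\[
\E[Z_\tau\log Z_\tau\mid N\in S]-\E[Z_\tau\log Z_\tau\mid N\notin S],
\]
where $Z_\tau$ is the partition function in Step 1. At $\tau=0$ the two terms are $\frac12\E\,\xi'(Q)$ and $\frac12\E\int_0^{\xi'(Q)}\Gamma$, so their difference is $\E\,\eta(\xi'(Q))$. The bounds \eqref{rQ} and \eqref{E2} remain valid under either conditioning, since the law of $(Q,\rho^1,\rho^2)$ under $\nu^0$ does not depend on $\gamma_N$. They give $\nu^\tau(\Delta_{1,2})=O(v)$ in both cases, because $\mu(r_{1,2}-Q)=0$; here we use \eqref{E2} on $[0,\tau]$. By \eqref{diff}, $\partial_cP_N=\E\,\eta(\xi'(Q))+O(v)$. Finally, Taylor's formula, \eqref{rQ} and \eqref{E2} allow us to replace $Q$ by $|R_{1,2}|$ at a cost $O(v)$.
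\end{proof}

Near the endpoint we can eliminate $A$ and $B$. This gives the equation announced in Section \ref{sec2}.

\begin{proposition}\label{key}
There are an open interval $I\ni q_*$, a neighborhood $\mathcal U$ of $(b_*,c_*)$, and a smooth positive function $\kappa$ of $(b,c,u)\in\mathcal U\times I$ such that
\[
N^{-1}\partial_b\nu\big(f(R_{1,2})\big)\approx-\nu\big((\kappa Df)(R_{1,2})\big)
\]
for all $(b,c)\in\mathcal U$ and all Lipschitz $f$ supported in $I$. At $(b_*,c_*,q_*)$ its value is
\[
\kappa_*=\frac{q_*}{(p-1)b_*\omega^2}.
\]
\end{proposition}

\begin{proof}
At $(b_*,c_*,q_*)$ we have $\Lambda=1$ and $\Theta>0$. On a small compact neighborhood of this point, the functions $1-\Lambda+\Theta$ and
\[
\Omega=\Xi+\Theta+\frac{2\Theta^2}{1-\Lambda+\Theta}
\]
are therefore smooth and positive. Apply \eqref{cav1} to $\Theta f/(1-\Lambda+\Theta)$ and insert the result in \eqref{cav2}. This gives
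\[
-\nu\big((Df)(R_{1,2})\big)\approx A(\Omega f).
\]
On the other hand, by \eqref{db} and Taylor's formula for $u^p$ at $R_{1,2}$,
\[
N^{-1}\partial_b\nu\big(f(R_{1,2})\big)=\nu\big(f(R_{1,2})(R_{1,2}^p-2R_{1,3}^p+R_{3,4}^p)\big)\approx A(pu^{p-1}f).
\]
The claim follows with $\kappa=pu^{p-1}/\Omega$, on applying the first relation to $\kappa f$. At the endpoint, $\Omega=\Xi+3\Theta=\xi''(q_*)\omega^2$, which gives the value of $\kappa_*$.
\end{proof}

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}

\subsection{Proof of the phase diagram}\label{sec41}

\begin{proof}[Proof of Theorem \ref{thm1}]
Set $\beta_1(c)=\sqrt{b_1(c)}$. Proposition \ref{scalar} gives every assertion except the convergence of the overlap. We prove this convergence in the planted model, for all $(b,c)\in(0,\infty)\times(0,1)$ off the curve. Let $P^*=\max C$, and let $q$ denote the maximizer. We first show that $P_N\to P^*$.

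The derivative $\partial_cP_N$ is the conditional mutual information between one spin and $y$, so it lies in $[0,\log2]$. Also $0\le\partial_bP_N\le1/2$. Take any subsequence along which $P_N\to P$ locally uniformly and the measures $db\,dc\,\nu(R_{1,2}\in du)$ converge vaguely to $db\,dc\,\pi_{b,c}(du)$. By Lemma \ref{thermal}, $\int v\,db=O(1/N)$ on compact sets. By \eqref{db} and \eqref{cav3}, for almost every $(b,c)$ the measure $\pi_{b,c}$ is carried by the zeros of $D$, and
\[
\nabla P=\int\big(\tfrac12u^p,\ \eta(\xi'(u))\big)\,\pi_{b,c}(du).
\]
By \eqref{dC}, $\nabla P^*=(\frac12q^p,\eta(\xi'(q)))$ off the curve. Let $\mathcal G=P-P^*$.

The complement of the wedge $\{c\le c_*,\ b_-(c)\le b\le b_+(c)\}$, where $b_\pm(c_*)=b_*$, is open and connected. There $D$ has only one zero, so $\mathcal G$ is constant. The constant is zero, because $P$ and $P^*$ tend to zero as $b\downarrow0$. For $c<c_*$, Proposition \ref{scalar}(2) shows that $\mathcal G(\cdot,c)$ is nondecreasing to the left of $b_1(c)$ and nonincreasing to the right. To prove that $\mathcal G\equiv0$, it is therefore enough to show that $\mathcal G(b_1(c),c)\le0$.

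Let $\phi(u)=\frac12b_1'(c)u^p+\eta(\xi'(u))$. For almost every $(\delta,c)$,
\[
\frac{d}{dc}\,\mathcal G(b_1(c)+\delta,c)=\int\big(\phi(u)-\phi(q)\big)\,\pi_{b,c}(du),\qquad b=b_1(c)+\delta.
\]
At $\delta=0$ we have $\phi(u_1)=\phi(u_3)$ by \eqref{clapeyron}. Since $\phi$ is a concave function of $u^p$, we also have $\phi(u_2)\ge\phi(u_1)$. The three zeros depend continuously on $(b,c)$. So the derivative above is at least $-o(1)$ as $\delta\to0$, locally uniformly in $c\in(0,c_*)$. Hence $\mathcal G(b_1(c),c)$ is nondecreasing in $c$. It tends to $\mathcal G(b_*,c_*)=0$ as $c\uparrow c_*$, so it is nonpositive. We conclude that $P_N\to P^*$.

Now fix $c$, and let $db\,\pi_b(du)$ be a subsequential limit of $db\,\nu(R_{1,2}\in du)$. For almost every $b$, the measure $\pi_b$ is carried by the zeros of $D$ and $\int u^p\,d\pi_b=2\partial_bP^*=q^p$. Since $q$ is the smallest or the largest zero, $\pi_b=\delta_q$. Thus, for $j=1,2$, the functions $b\mapsto\nu(R_{1,2}^j)$ converge weakly to $q^j$. They are monotone by \eqref{mono}, so they converge at every continuity point of $q(\cdot,c)$. At such points $R_{1,2}$, and hence $R_{0,1}$, converges to $q$ in $L^2(\nu)$.
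\end{proof}

It remains to prove the two statements of Section \ref{sec2}.

\begin{proof}[Proof of Proposition \ref{scalar}]
Fix $c$. For $s>0$ put $\mathsf u(s)=c+(1-c)\Gamma(s)$ and $\mathsf b(s)=s/(p\,\mathsf u(s)^{p-1})$. For $u>0$ and $s=\xi'(u)$, the number $D(u)=\mathsf u(s)-u$ has the sign of $b-\mathsf b(s)$. So the zeros of $D$ correspond to the solutions of $\mathsf b(s)=b$. We have $\mathsf b(0+)=0$, $\mathsf b(\infty)=\infty$ and
\[
\frac{s\,\mathsf b'(s)}{\mathsf b(s)}=\frac{1-(1-c)J(s)}{\mathsf u(s)}.
\]
Moreover,
\begin{equation}\label{Psi}
\Psi'(u)=\frac{(1-c)(p-1)s\Gamma'(s)}{u},\qquad\Psi''(u)=\frac{\Psi'(u)}{u}\big(p-2-(p-1)L(s)\big).
\end{equation}
In particular, $D'(u)=-s\,\mathsf b'(s)/\mathsf b(s)$ at a zero of $D$.

If $c\ge c_*$, then $\mathsf b'>0$ except when $(c,s)=(c_*,s_*)$, where $\mathsf b'=0$. So the zero is unique, and $D'(q_*)=0$ at the endpoint. The values of $D''(q_*)$ and $D'''(q_*)$ follow from \eqref{Psi}. This proves (1).

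If $c<c_*$, then $\mathsf b'<0$ exactly on an interval $(s_-,s_+)$ containing $s_*$, and $\mathsf b'>0$ outside its closure. Its ends are positive, continuous in $c$, and tend to $s_*$ as $c\uparrow c_*$. Put $b_-=\mathsf b(s_+)$ and $b_+=\mathsf b(s_-)$. The number of zeros is then as stated. When there are three, $u_1$ and $u_3$ are the local maximizers of $C$. The difference $C(u_3)-C(u_1)$ has a negative limit as $b\downarrow b_-$, where $u_2$ and $u_3$ merge. It has a positive limit as $b\uparrow b_+$, where $u_1$ and $u_2$ merge. By \eqref{dC}, its derivative in $b$ is $(u_3^p-u_1^p)/2>0$. So it vanishes at a single point $b_1(c)$, and (2) follows. The implicit function theorem and \eqref{dC} give smoothness and \eqref{clapeyron}.

As $c\uparrow c_*$, every limit point of $u_1$ or $u_3$ is a zero of $D_{\beta_*,c_*}$, and hence equals $q_*$. Now let $b_0=\lim_{c\downarrow0}b_1(c)\in(b_*,\infty]$. If $b<b_0$, then for small $c$ the smallest zero of $D$ maximizes $C$. This zero tends to $0$ with $c$, because $D_{\beta,0}<0$ just to the right of the origin. So $\max C_{\beta,0}=0$, and \eqref{zhou} gives $b_0\le(\beta_1^p)^2$. For the same reason $u_1\to0$ along the curve. On the other hand, $\xi'(u_3)>s_*$. Every limit point of $u_3$ is therefore a positive maximizer of $C$ at $(b_0,0)$ and a zero of $D$ there. By \eqref{dC}, $\max C_{\beta,0}>0$ when $b$ is slightly larger than $b_0$. Hence $b_0=(\beta_1^p)^2$ and $u_3\to q_1^p$.
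\end{proof}

\begin{proof}[Proof of Lemma \ref{lemL}]
Clearly $L(0)=0$. Put $s=e^{2a}$ and substitute $|z|=e^x$ in \eqref{Gprime}. This gives
\[
e^{s/2}\Gamma'(s)=\sqrt{2/\pi}\int_\R\exp\Big(-3\log\cosh(e^{a+x})+x-\tfrac12e^{2x}\Big)\,dx.
\]
The exponent is concave in $(a,x)$, since $\log\cosh$ is convex and increasing on $[0,\infty)$. By Pr\'ekopa's theorem \cite{Prekopa}, marginals of log-concave functions are log-concave. So the logarithmic derivative of the left side with respect to $a$, which equals $s-2L(s)$, is nonincreasing.
\end{proof}

\subsection{Proof of the critical limit law}\label{sec42}

\begin{proof}[Proof of Theorem \ref{thm2}]
We regard all quantities as functions of $(t,h)$ through \eqref{window}, and write $\nu_{t,h}$ when the dependence matters. Put
\[
R=R_{1,2},\qquad X_N=N^{1/6}(R-q_*),\qquad w_t(x)=\lambda x^3-tx.
\]
Estimates are uniform for $|t|,|h|\le M$, where $M$ is arbitrary. Constants may depend on $M$, and $N$ is large.

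\emph{Step 1: the equation in the window.} For $u>0$ we have $b\,\partial_b\Psi=u\Psi'/(p-1)$ and $(1-c)\partial_c\Psi=1-\Psi$. These identities, their derivatives in $u$, and Proposition \ref{scalar}(1) give
\[
D(q_*)=hN^{-1/2}+O(N^{-2/3}),\qquad D'(q_*)=tN^{-1/3}+O(N^{-1/2}).
\]
Also $D''(q_*)$ and $D'''(q_*)+6\lambda$ are $O(N^{-1/3})$. Hence, for $u=q_*+xN^{-1/6}\in I$,
\begin{equation}\label{Dexp}
-\sqrt N\,D(u)=w_t(x)-h+O\big(N^{-1/6}(1+x^4)\big).
\end{equation}

Note that $\partial_h=(\kappa_*\omega^2)^{-1}N^{-1/2}\partial_b$. So Lemma \ref{thermal} reads
\begin{equation}\label{vh}
\sqrt N\,v\le K\big(N^{-1/2}+\partial_h\nu(R^p)\big).
\end{equation}
The function $D$ converges uniformly to $D_{\beta_*,c_*}$, whose only zero is $q_*$. By \eqref{cav3}, for each $\delta>0$,
\begin{equation}\label{far}
\nu(|R-q_*|>\delta)\le K_\delta\,v.
\end{equation}
By \eqref{vh}, $\int_{-M-1}^{M+1}v\,dh=O(N^{-1/2})$. Thus $\int_{-M-1}^{M+1}|\nu(R^p)-q_*^p|\,dh\to0$. Since $\nu(R^p)$ is nondecreasing in $h$, it tends to $q_*^p$ uniformly for $|t|,|h|\le M$. Integrating \eqref{vh} again, we obtain the stronger bound
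\begin{equation}\label{vsmall}
\sup_{|t|\le M}\int_{-M}^M\sqrt N\,v\,dh\to0.
\end{equation}
Now let $f$ be supported in $I$, with $\|f\|_\infty=O(1)$ and $\Lip f=O(N^{1/6})$. Proposition \ref{key} and \eqref{vsmall} give, uniformly for $t,h_1,h_2\in[-M,M]$,
\begin{equation}\label{evol}
\nu_{t,h_2}(f(R))-\nu_{t,h_1}(f(R))=-\frac{\sqrt N}{\kappa_*\omega^2}\int_{h_1}^{h_2}\nu_{t,h}\big((\kappa Df)(R)\big)\,dh+o(1).
\end{equation}

\emph{Step 2: a moment bound.} Let $\chi$ be a smooth function with values in $[0,1]$ that equals $1$ for $|u-q_*|\le\delta$ and vanishes for $|u-q_*|\ge2\delta$. On its support, $N^{-1/6}x^4\le2\delta|x|^3$. If $\delta$ is small enough, \eqref{Dexp} gives $-\sqrt ND(u)\tanh x\ge\frac\lambda2|x|^3-K$ there. Applying \eqref{evol} to $f(u)=\chi(u)\tanh x$, we find that $\int_{-M}^M\nu(\chi(R)|X_N|^3)\,dh\le K$. Since $|X_N|^3\le8\sqrt N$, the event $|R-q_*|>\delta$ is controlled by \eqref{far} and \eqref{vsmall}. Therefore
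\begin{equation}\label{third}
\sup_{|t|\le M}\int_{-M}^M\nu_{t,h}(|X_N|^3)\,dh\le K.
\end{equation}

\emph{Step 3: the Gaussian law.} Fix $t$, and let $\pi_h^N$ be the law of $X_N$ under $\nu_{t,h}$. For $\varphi\in C_c^1(\R)$, \eqref{Dexp} and \eqref{evol} give
\[
\pi^N_{h_2}(\varphi)-\pi^N_{h_1}(\varphi)=\omega^{-2}\int_{h_1}^{h_2}\pi_h^N\big((w_t-h)\varphi\big)\,dh+o(1),
\]
locally uniformly in $h_1,h_2$. By the Arzel\`a--Ascoli theorem and a diagonal argument, every subsequence has a further subsequence along which $\pi_h^N\to\pi_h$ vaguely for all $h\in\R$. We call $(\pi_h)$ a \emph{limit family} at $t$. It satisfies the last equation without the error term. By Gronwall's lemma, applied to the total variation norm on bounded open intervals, the solution is determined by $\pi_0$:
\begin{equation}\label{tilt}
\pi_h(dx)=\exp\Big(\frac{hw_t(x)-h^2/2}{\omega^2}\Big)\pi_0(dx).
\end{equation}
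By \eqref{third}, $\pi_h(\R)=1$ for almost every $h$. For these $h$,
\[
\int e^{hw_t(x)/\omega^2}\pi_0(dx)=e^{h^2/(2\omega^2)}.
\]
The left side is convex in $h$, so the identity holds for every $h$. Thus each $\pi_h$ is a probability measure, and
\begin{equation}\label{gauss}
\text{under }\pi_h,\text{ the variable }w_t(x)\text{ has the law of }h+\omega z.
\end{equation}
In particular the convergence to $\pi_h$ is weak. By \eqref{third}, the first two moments also converge after integration against any bounded, compactly supported function of $h$.

If $t\le0$, then $w_t$ is a bijection, and \eqref{gauss} says that $\pi_h$ is the law of $X_{t,h}$.

\emph{Step 4: the choice of the root.} Fix $t>0$. We first show that for $\zeta\in C_c^\infty(\R)$,
\begin{equation}\label{burgers}
\int\zeta(h)\big(\nu_{t,h}(X_N)-\nu_{0,h}(X_N)\big)\,dh=-\frac12\int_0^t\!\!\int\zeta'(h)\,\nu_{t',h}(X_N^2)\,dh\,dt'+o(1).
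\end{equation}
By \eqref{db}, \eqref{cav3} and \eqref{window}, we have $N^{1/3}\partial_tP_N=\nu(\psi_b(R))+O(v)$, where
\[
\psi_b(u)=\tfrac12(p-1)(1-q_*)b_*u^p-(1-c_*)q_*\,\eta(pb|u|^{p-1}).
\]
Let $\xi_*(u)=b_*u^p$ and $a=\xi_*''(q_*)/2$. For $u>0$,
\[
\psi_{b_*}'(u)=\tfrac12\xi_*''(u)\big(u-q_*+q_*D_{\beta_*,c_*}(u)\big).
\]
Since $b-b_*=O(N^{-1/3})$, it follows that
\[
\psi_b(u)=\psi_b(q_*)+\tfrac a2(u-q_*)^2+O\big(N^{-1/3}|u-q_*|+|u-q_*|^3\big).
\]
Moreover, $\psi_b(q_*)$ changes by $O(N^{-1/2})$ as $h$ varies. Hence the function $\tilde P_N=N^{2/3}P_N/a$ satisfies
\begin{align*}
\partial_t\tilde P_N&=\theta_N(t)+\tfrac12\nu(X_N^2)+O\big(N^{-1/6}(1+\nu(|X_N|^3))+N^{1/3}v\big),\\
\partial_h\tilde P_N&=\vartheta_N+\nu(X_N)+O\big(N^{-1/6}\nu(X_N^2)\big),
\end{align*}
where $\theta_N(t)$ does not depend on $h$ and $\vartheta_N$ is a constant. The second line comes from \eqref{db}. Insert both lines in the identity
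\[
\int\zeta(h)\big(\partial_h\tilde P_N(t,h)-\partial_h\tilde P_N(0,h)\big)\,dh=-\int_0^t\!\!\int\zeta'(h)\,\partial_t\tilde P_N(t',h)\,dh\,dt'.
\]
The terms $\theta_N$ and $\vartheta_N$ drop out, and the errors tend to zero by \eqref{vsmall} and \eqref{third}. This proves \eqref{burgers}.

The moments of $X_{t,h}$ satisfy \eqref{burgers} without error. Indeed, the expectation of the maximum in \eqref{limit} has derivatives $\E X_{t,h}$ in $h$ and $\frac12\E X_{t,h}^2$ in $t$. Subtract the two relations and use Step 3 at $t=0$. We get
\begin{equation}\label{compare}
\int\zeta(h)\big(\E X_{t,h}-\nu_{t,h}(X_N)\big)\,dh=-\frac12\int_0^te_N(t')\,dt'+o(1),
\end{equation}
where $e_N(t')=\int\zeta'(h)\big(\E X_{t',h}^2-\nu_{t',h}(X_N^2)\big)\,dh$.

Let $0\le t'\le t$, and let $x$ be such that $w=w_{t'}(x)\ne0$. Denote by $\bar x$ the maximizer of $r\mapsto wr+t'r^2/2-\lambda r^4/4$. It is the only root of $w_{t'}(r)=w$ with the sign of $w$. Since the roots add up to zero, it has the largest modulus among the real roots. Thus
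\begin{equation}\label{roots}
\bar x^2\ge x^2,\qquad\text{and}\qquad w\,(\bar x-x)>0\ \text{ unless }\bar x=x.
\end{equation}
If $\bar x\ne x$, the cubic has several real roots. In that case $|w|,|x|,|\bar x|\le K_0$, where $K_0$ depends only on $t$ and $\lambda$. By \eqref{gauss}, for any limit family at $t'$, the law of $\bar x$ under $\pi_h$ is that of $X_{t',h}$, and
\[
0\le\pi_h(\bar x^2-x^2)\le K_0^2\,\mathbb P(|h+\omega z|\le K_0).
\]

Choose $\zeta$ with $|\zeta'|\le1$ and $\zeta(h)=h$ for $|h|\le M_0$. The last display applies to every limit family, so
\[
\liminf_{N\to\infty}e_N(t')\ge-\delta(M_0),\qquad\delta(M_0):=K_0^2\int_{|h|>M_0}\mathbb P(|h+\omega z|\le K_0)\,dh.
\]
The functions $e_N$ are uniformly bounded by \eqref{third}. By \eqref{compare} and Fatou's lemma, every limit family at $t$ satisfies $\int\zeta(h)\pi_h(\bar x-x)\,dh\le t\,\delta(M_0)/2$. Let $M_0\to\infty$. Dominated convergence and \eqref{tilt} give
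\[
0\ge\int h\,\pi_h(\bar x-x)\,dh=\sqrt{2\pi}\,\omega\int w_t(x)\,(\bar x-x)\,e^{w_t(x)^2/(2\omega^2)}\,\pi_0(dx).
\]
By \eqref{roots}, $x=\bar x$ almost surely under $\pi_0$, and hence under every $\pi_h$. We have proved that $X_N\Rightarrow X_{t,h}$ for all $t,h\in\R$.

\emph{Step 5: all overlaps agree.} Fix $t$ and put $m_N(h)=N^{1/6}(\nu_{t,h}(R^p)-q_*^p)$. By the previous steps and \eqref{third}, $m_N$ converges weakly to the continuous function $m(h)=pq_*^{p-1}\E X_{t,h}$. Since $m_N$ is nondecreasing, it converges pointwise. By \eqref{vh},
\begin{equation}\label{v23}
N^{2/3}v\le K\big(N^{-1/3}+m_N'(h)\big).
\end{equation}
Let $F=\min(1,N^{1/6}|R_{1,2}-R_{3,4}|)$, so that $\nu(F^2)\le N^{1/3}v$. The coefficients in $\cL_4$ add up to zero, so $\nu((\cL_4R^p)^2)\le Kv$. By \eqref{db} and the Cauchy--Schwarz inequality, $|\partial_h\nu(F)|\le KN^{2/3}v$. Hence, for $0<\delta<1$,
\[
\nu_{t,h}(F)\le\frac1\delta\int_h^{h+\delta}(N^{1/3}v)^{1/2}\,dh'+K\big(N^{-1/3}+m_N(h+\delta)-m_N(h)\big).
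\]
The integral tends to zero by \eqref{vsmall}. Letting $N\to\infty$ and then $\delta\to0$, we see that $N^{1/6}(R_{1,2}-R_{3,4})\to0$ in probability. By exchangeability, every entry of the array in the theorem differs from $N^{1/6}(R_{n+1,n+2}-q_*)$ by a term that tends to zero in probability. The latter variable has the law of $X_N$, and the proof is complete.
\end{proof}

\begin{remark}[The size of thermal fluctuations]
In the notation of Lemma \ref{thermal}, $\alpha_1\ge0$, since it is the mean of a Gibbs variance. Hence $\alpha_2\le Kv$, that is, $m_N'\le KN^{2/3}v$. The function $m$ is strictly increasing. Together with \eqref{v23}, this shows that $\int_{h_1}^{h_2}v\,dh$ is of exact order $N^{-2/3}$ for any $h_1<h_2$. So in the planted model, in mean square and on average over the window, thermal fluctuations have size $N^{-1/3}$. This is the square of the scale in Theorem \ref{thm2}.
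\end{remark}

\end{document}
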